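# A Short Analysis of Subgradient Descent for Hypergraph PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised learning on a hypergraph spreads label information by solving a non-linear Laplacian system. Ameranis, DePavia, Orecchia and Tani (2024) showed that constant-step subgradient descent solves such systems to multiplicative error. Their main theorem covers convex 2-positively homogeneous functions that lie between two multiples of a squared Euclidean norm. We give a simpler proof of this theorem, with the same algorithm, hypotheses and rate. We compare each iterate with a convex combination of a fixed point and the rescaled current subgradient, after which a single subgradient inequality telescopes. The proof needs no upper bound on subgradient norms, no Fenchel duality and no Euler identity. The analysis of the iteration does not use homogeneity at all.

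## 1. Introduction

A standard way to extend a few known labels to a whole data set is to trade agreement with the labels against smoothness. When the data are the vertices $V$ of a graph and the labels form a vector $y\in\mathbb R^V$, one minimizes

$$\tfrac12\|x-y\|_M^2+\tfrac1\lambda\,\mathcal U(x),$$

where $M$ is a positive diagonal matrix and $\mathcal U$ is a Laplacian quadratic form (Zhou et al., 2003). If $M$ is the degree matrix $D$, the minimizer is a rescaled personalized PageRank vector.

**From Graphs to Hypergraphs** Relations among more than two points are described by a hypergraph $G=(V,H,w)$ with positive weights. The quadratic form is then replaced by a potential

$$\mathcal U(x)=\frac12\sum_{h\in H}w_h\inf_{c\in\mathbb R}\mathcal Q_h(x_h-c\mathbf 1),\tag{1}$$

with each $\mathcal Q_h:\mathbb R^h\to\mathbb R$ convex and 2-positively homogeneous. The choice $\mathcal Q_h=\|\cdot\|_\infty^2$ gives, up to scaling, the potential $\mathcal U_\infty$ of Hein et al. (2013).

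**The Problem: Hypergraph Laplacian Systems** Given $\lambda\ge0$ and $s\in\mathbb R^V$, the task is to solve

$$\mathrm{OPT}=\min_{x\in\mathbb R^V}\ \mathcal U(x)+\frac\lambda2\|x\|_M^2-\langle s,x\rangle.\tag{2}$$

A point is an *$\epsilon$-approximate solution* if its value is at most $\mathrm{OPT}+\epsilon|\mathrm{OPT}|$. The objective is in general neither smooth nor Lipschitz, so the textbook guarantees for first-order methods do not apply directly.

**Previous Work** Algorithms for special cases of Problem (2) were given by Hein et al. (2013), Li et al. (2020) and Fujii et al. (2021). Yoshida (2026) obtained an almost-linear-time solver for $\mathcal U_\infty$. It is based on convex flows and is specific to that potential.

General potentials are handled by Theorem 4.1 of Ameranis et al. (2024), which extends a theorem of Ameranis et al. (2023) on squared norms. Theirs is the simplest earlier proof that we know of. For a homogeneous function $F$, it proceeds as follows.

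1. An optimistic mirror descent estimate (Rakhlin and Sridharan, 2013) compares each iterate with a minimizer $x^*$. It leaves an error proportional to $\|z\|^2$, where $z\in\partial F(x)$ is the current subgradient.
2. A two-sided limit establishes Euler's identity for subgradients, $\langle z,x\rangle=2F(x)$.
3. Fenchel duality and Euler's identity bound $\|z\|^2$ by a multiple of $F(x)$.
4. Rescaling the output absorbs this error, and the identity $F(x^*)=|\mathrm{OPT}|$ controls the initial distance.

Related analyses also pass through a bound on subgradient norms in terms of function values. Grimmer (2019) uses one to obtain additive guarantees. Nesterov and Rodomanov (2023) use one to obtain multiplicative guarantees for non-negative objectives.

**Our contributions** We prove the same theorem without creating the error term in step 1, so steps 2 and 3 disappear. The idea is to compare each iterate with a point that moves along the current subgradient. The resulting estimate, Lemma 4.2, holds for every convex function with a quadratic upper bound. Homogeneity is used only afterwards, through a one-line rescaling, and no property of a minimizer is needed.

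The argument also shows that the final rescaling step of the algorithm can be omitted, and that the PageRank guarantee extends to non-homogeneous potentials.

Several ingredients are borrowed. Telescoping squared distances is classical, and we offset the distances exactly as Ameranis et al. do. Testing convexity at a point displaced along a gradient is the standard route to co-coercivity (Nesterov, 2004, Theorem 2.1.5). Goujaud et al. (2022) obtain an inequality of this kind, and a telescoping analysis, for non-smooth functions whose quadratic upper bound is tight at a minimizer. That condition fails here, since the objective may have a kink at its minimizer. Moving comparison points appear in the last-iterate analysis of Zamani and Glineur (2023). We absorb the initial distance into the objective as Nesterov and Rodomanov (2023) do. Our contribution is the comparison point (6) and the proof built on it.

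**Paper organization** Sections 2 and 3 recall the hypergraph setting and results. Section 4 states and completely proves the main theorem, and can be read on its own together with Algorithm 1. Notation and the deductions of the hypergraph results are in Sections A and B of the Supplementary Material.

## 2. General Hypergraph Potentials

Throughout, $G$ is connected and has at least two vertices, and $D$ is diagonal with $D_{ii}=\sum_{h\ni i}w_h$. We adopt the normalization $\mathcal Q_h\le\|\cdot\|_2^2$ of Ameranis et al. (2024). The Poincaré constant of $G$ is

$$\lambda_G=\min_{x\ne0,\ \langle D\mathbf 1,x\rangle=0}\ \frac{\mathcal U(x)}{\frac12\|x\|_D^2}.$$

The applications use only the following elementary properties, which are checked in Section B.1.

**Lemma 2.1.** *The potential $\mathcal U$ is convex, 2-positively homogeneous and invariant under adding multiples of $\mathbf 1$. It satisfies $0\le\mathcal U(x)\le\frac12\|x\|_D^2$.*

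## 3. Hypergraph Laplacian Systems

The two results below are due to Ameranis et al. (2024). Both apply Algorithm 1 to $F=\mathcal U+\frac\lambda2\|\cdot\|_M^2$, after the component of the solution along $\mathbf 1$ has been computed in closed form. When $\lambda=0$ we assume $\langle s,\mathbf 1\rangle=0$, since otherwise Problem (2) is unbounded.

**Theorem 3.1.** *For $M=D$, Algorithm 1 with $R=D$ yields an $\epsilon$-approximate solution of Problem (2) in $O\big(\frac{1+\lambda}{(\lambda_G+\lambda)\epsilon^2}\big)$ iterations. An iteration costs one subgradient computation and linear additional time.*

**Theorem 3.2.** *Let $\mathcal U=\mathcal U_\infty$ and $r=\max_{h\in H}|h|$. There is an explicit graph Laplacian $L$ such that Algorithm 1 with $R=L$ yields an $\epsilon$-approximate solution of Problem (2) in $O(r/\epsilon^2)$ iterations. An iteration solves one linear system in $L$.*

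Section B.2 deduces both from Theorem 4.1.

> **Algorithm 1** (Ameranis et al., 2024)
>
> **Input:** a subgradient oracle for $F$; a vector $s$; a positive definite matrix $R$; a constant $u>0$ with $F\le\frac u2\|\cdot\|_R^2$; an integer $T\ge1$; $\epsilon\in(0,1)$.
>
> 1. Set $\eta=\epsilon/(2u)$ and $x_0=\eta R^{-1}s$.
> 2. For $t=0,\dots,T-1$, take any $z_t\in\partial F(x_t)$ and set $x_{t+1}=x_t-\eta R^{-1}(z_t-s)$.
> 3. Set $\bar x=\frac1T\sum_{t=0}^{T-1}x_t$ and return $x^{\mathrm{out}}=(1-\epsilon/2)\,\bar x$.

## 4. First-order methods for convex 2-positively homogeneous functions

Let $F:\mathbb R^n\to\mathbb R$ and $s\in\mathbb R^n$, and write

$$f(x)=F(x)-\langle s,x\rangle,\qquad \mathrm{OPT}=\inf_x f(x).$$

The theorem assumes that, for some $\ell,u>0$,

$$\frac\ell2\|x\|_R^2\le F(x)\le\frac u2\|x\|_R^2\qquad\text{for all }x.\tag{3}$$

In particular, $-\infty<\mathrm{OPT}\le f(0)=0$.

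**Theorem 4.1** (Ameranis et al., 2024)**.** *Let $F$ be convex and 2-positively homogeneous, and suppose that (3) holds. After $T=O\big(\frac{u}{\ell\epsilon^2}\big)$ iterations, the output of Algorithm 1 satisfies*

$$f(x^{\mathrm{out}})-\mathrm{OPT}\le\epsilon\,|\mathrm{OPT}|.$$

### 4.1. Proof of Theorem 4.1

Replacing $x,s,z_t$ by $R^{1/2}x,\ R^{-1/2}s,\ R^{-1/2}z_t$, we may assume that $R=I$. Put $\delta=\epsilon/2=\eta u$.

**Lemma 4.2.** *Let $F$ be any convex function with $F\le\frac u2\|\cdot\|^2$. For every $v\in\mathbb R^n$,*

$$f(\bar x)\le(1-\delta)\Big(f(v)+\frac{\|v\|^2}{2\eta T}\Big).\tag{4}$$

*Proof.* Let $g_t=z_t-s\in\partial f(x_t)$. By the upper bound on $F$,

$$f(z_t/u)\le\frac{\|z_t\|^2-2\langle s,z_t\rangle}{2u}\le\frac{\|g_t\|^2}{2u}.\tag{5}$$

We compare $x_t$ with the point

$$y_t=(1-\delta)\,v+\delta\,\frac{z_t}{u}.\tag{6}$$

Set $d_t=x_t-\eta s-(1-\delta)v$. The update rule gives $d_{t+1}=d_t-\eta g_t=x_t-y_t$. The subgradient inequality, followed by convexity and (5), yields

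$$
\begin{aligned}
f(x_t)&\le f(y_t)+\langle g_t,d_{t+1}\rangle\\
&\le(1-\delta)f(v)+\frac\eta2\|g_t\|^2+\langle g_t,d_{t+1}\rangle\\
&=(1-\delta)f(v)+\frac{\|d_t\|^2-\|d_{t+1}\|^2}{2\eta}.
\end{aligned}
$$

Average over $t=0,\dots,T-1$ and apply Jensen's inequality. This gives (4), because $\|d_0\|^2=(1-\delta)^2\|v\|^2\le(1-\delta)\|v\|^2$. □

*Proof of Theorem 4.1.* For $\alpha>0$, let $f_\alpha(x)=\alpha F(x)-\langle s,x\rangle$. By homogeneity $f_\alpha(x)=f(\alpha x)/\alpha$, so

$$\inf f_\alpha=\mathrm{OPT}/\alpha.\tag{7}$$

Let $\rho=1/(\ell\eta T)=2u/(\ell\epsilon T)$. By the lower bound in (3), the right side of (4) is at most $(1-\delta)f_{1+\rho}(v)$. Taking the infimum over $v$ gives

$$f(\bar x)\le\frac{1-\delta}{1+\rho}\,\mathrm{OPT}\le\mathrm{OPT}+\Big(\frac\epsilon2+\rho\Big)|\mathrm{OPT}|.\tag{8}$$

Since $x^{\mathrm{out}}=(1-\delta)\bar x$ and $\delta<\frac12$, homogeneity and (7) also give

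$$f(x^{\mathrm{out}})-f(\bar x)=-\delta f_{2-\delta}(\bar x)\le\frac{\delta}{2-\delta}|\mathrm{OPT}|\le\frac\epsilon3|\mathrm{OPT}|.$$

For every $T\ge12u/(\ell\epsilon^2)$ we have $\rho\le\epsilon/6$. The total error is then at most $\big(\frac\epsilon2+\frac\epsilon6+\frac\epsilon3\big)|\mathrm{OPT}|=\epsilon|\mathrm{OPT}|$. □

## 5. Conclusion and Open Problems

Theorem 4.1 rests on one telescoping inequality for convex functions and on the rescaling (7). Keeping the two apart shows what each part of the algorithm and each hypothesis is for.

**The Final Rescaling** By (8), the plain average $\bar x$ is $\epsilon$-approximate once $T\ge4u/(\ell\epsilon^2)$. This is the iteration count that the original proof obtains for $x^{\mathrm{out}}$, so the rescaling can be dropped at no cost. The statement of Theorem 4.1 leaves the constant unspecified, and we chose 12 to keep the arithmetic short. Section B.3 shows that a small change to (6) gives the constant 4 for $x^{\mathrm{out}}$ too.

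**Non-Homogeneous Potentials** Let $\lambda>0$ and $M=R=D$. Let $\mathcal U$ be any convex function with $0\le\mathcal U\le\frac12\|\cdot\|_D^2$, for instance a normalized sum of Huber penalties. The objective $f$ in (2) is $\lambda$-strongly convex, so its minimizer satisfies $\frac\lambda2\|x^*\|_D^2\le f(0)-f(x^*)=|\mathrm{OPT}|$. Lemma 4.2, with $u=1+\lambda$ and $v=x^*$, shows that $\bar x$ is $\epsilon$-approximate once $T\ge4(1+\lambda)/(\lambda\epsilon^2)$.

**Acceleration** Our proof accesses $F$ only through its subgradients. It does not address the question of Ameranis et al. (2024) of whether the structure of a general potential (1) allows a $1/\epsilon$ rate with the same dependence on the size of the hypergraph.

## References

K. Ameranis, A. Chen, A. DePavia, L. Orecchia, and E. Tani. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv:2307.11042, 2023.

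K. Ameranis, A. DePavia, L. Orecchia, and E. Tani. Fast algorithms for hypergraph PageRank with applications to semi-supervised learning. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

K. Fujii, T. Soma, and Y. Yoshida. Polynomial-time algorithms for submodular Laplacian systems. *Theoretical Computer Science*, 892:170–186, 2021.

B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 29(2), 2019. arXiv:1712.04104.

M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs – learning on hypergraphs revisited. In *Advances in Neural Information Processing Systems*, 26, 2013.

P. Li, N. He, and O. Milenkovic. Quadratic decomposable submodular function minimization: Theory and practice. *Journal of Machine Learning Research*, 21(106):1–49, 2020.

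Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Y. Nesterov and A. Rodomanov. Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352, 2023.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *Proceedings of the 26th Annual Conference on Learning Theory*, pages 993–1019, 2013.

Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

D. Zhou, O. Bousquet, T. Lal, J. Weston, and B. Schölkopf. Learning with local and global consistency. In *Advances in Neural Information Processing Systems*, 16, 2003.

# Supplementary Material

## A. Notation and mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_R^2=\langle x,Rx\rangle$, $\mathbf 1$ for the all-ones vector, and $x_h$ for the restriction of $x$ to $h$. A function $F$ is *2-positively homogeneous* if $F(\alpha x)=\alpha^2F(x)$ for all $\alpha>0$. It need not be even. The notation $z\in\partial F(x)$ means that the *subgradient inequality* $F(x)\le F(y)+\langle z,x-y\rangle$ holds for all $y$.

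## B. Deferred proofs

Nothing in this section is used in the proof of Theorem 4.1.

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.1.* Homogeneity gives $\mathcal Q_h(0)=0$. Convexity then gives $\frac14\mathcal Q_h(x)=\mathcal Q_h(x/2)\le\frac12\mathcal Q_h(x)$, so $\mathcal Q_h\ge0$. Hence each infimum in (1) is finite and non-negative. Minimizing over $c$ preserves convexity and homogeneity, and makes the result invariant under shifts along $\mathbf 1$. Taking $c=0$ gives $2\,\mathcal U(x)\le\sum_hw_h\|x_h\|^2=\|x\|_D^2$. □

### B.2. Deferred proofs from Section 3

These deductions follow the approach of Ameranis et al. (2024).

**Removing the constant direction** Let $F=\mathcal U+\frac\lambda2\|\cdot\|_M^2$, and put

$$W=\{x:\langle M\mathbf 1,x\rangle=0\},\qquad m=\frac{\langle s,\mathbf 1\rangle}{\operatorname{tr}M},\qquad s'=s-mM\mathbf 1.$$

Then $s'\perp\mathbf 1$. For $x\in W$ and $c\in\mathbb R$, the objective of (2) at $x+c\mathbf 1$ equals

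$$\big(F(x)-\langle s',x\rangle\big)+\big(\tfrac\lambda2c^2-mc\big)\operatorname{tr}M.$$

The second term is minimized by $c=m/\lambda$ if $\lambda>0$, and vanishes if $\lambda=0$. Both terms have non-positive infima, so it suffices to minimize the first over $W$ to multiplicative error $\epsilon$.

Suppose that $R$ is symmetric, is positive definite on $W$, and maps $W$ into $\mathbf 1^\perp$. Then $R:W\to\mathbf 1^\perp$ is a bijection, and we write $R^{-1}$ for its inverse. By shift invariance, every subgradient of $\mathcal U$ lies in $\mathbf 1^\perp$. The same therefore holds for every subgradient of $F$ at a point of $W$. Thus Algorithm 1, run with $s'$, stays in $W$ and coincides with Algorithm 1 for the restriction of $F$ to $W$. It remains to verify (3) on $W$.

*Proof of Theorem 3.1.* We may assume $\lambda_G+\lambda>0$, as the bound is otherwise vacuous. Take $R=M=D$. By Lemma 2.1 and the definition of $\lambda_G$, condition (3) holds on $W$ with $\ell=\lambda_G+\lambda$ and $u=1+\lambda$. Theorem 4.1 gives the iteration count. Since $D$ is diagonal, an update takes $O(|V|)$ operations once the subgradient is known. □

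*Proof of Theorem 3.2.* Let $L_0$ be the Laplacian of the weighted clique expansion, defined by

$$\langle x,L_0x\rangle=\sum_{h\in H}\frac{w_h}{|h|}\sum_{\{i,j\}\subseteq h}(x_i-x_j)^2=\sum_{h\in H}w_h\min_c\|x_h-c\mathbf 1\|^2.$$

On $\mathbb R^h$ we have $\frac1r\|\cdot\|^2\le\|\cdot\|_\infty^2\le\|\cdot\|^2$. Hence

$$\frac1{2r}\langle x,L_0x\rangle\le\mathcal U_\infty(x)\le\frac12\langle x,L_0x\rangle.$$

Set $L=L_0+\lambda\big(M-M\mathbf 1\mathbf 1^{\!\top}M/\operatorname{tr}M\big)$. The matrix in parentheses is the Laplacian of the complete graph with weights $M_{ii}M_{jj}/\operatorname{tr}M$. So $L$ is the Laplacian of a connected graph, and it is positive definite on $W$ with range $\mathbf 1^\perp$. On $W$ it acts as $L_0+\lambda M$, so the complete graph need not be formed. Condition (3) now holds on $W$ with $R=L$, $\ell=1/r$ and $u=1$, and Theorem 4.1 applies. □

### B.3. Deferred proofs from Section 5

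We show that $T\ge4u/(\ell\epsilon^2)$, that is, $\rho\le\delta$, also suffices for $x^{\mathrm{out}}$. Keep the notation of Section 4.1, and let $b=1-\frac{\delta^2}{1+\delta}$. Then $1-\delta^2\le b\le1$ and $\frac1{1+\delta}+b+\delta=2$. Replace (6) by the convex combination

$$y_t=\frac12\Big(\frac1{1+\delta}\cdot(1+\delta)x_t+b\,v+\delta\,\frac{z_t}u\Big),$$

and set $d_t=x_t-\eta s-bv$. Now $d_{t+1}=2(x_t-y_t)$, and the three-line computation in Lemma 4.2 becomes

$$2f(x_t)\le f_{1+\delta}(x_t)+b\,f(v)+\frac{\|d_t\|^2-\|d_{t+1}\|^2}{2\eta}.$$

Since $2f-f_{1+\delta}=f_{1-\delta}$ is convex, averaging gives $f_{1-\delta}(\bar x)\le b\,f_{1+\rho}(v)$ for every $v$. By (7),

$$f(x^{\mathrm{out}})=(1-\delta)f_{1-\delta}(\bar x)\le\frac{(1-\delta)\,b}{1+\rho}\,\mathrm{OPT}\le(1-\delta)^2\,\mathrm{OPT}\le(1-\epsilon)\,\mathrm{OPT}.\qquad\square$$
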